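\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\mc}{\mathcal}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lm}{\ell_{\max}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\title{The storage cost of the wrapping effect\\
for reachable sets of nonlinear control systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\maketitle
\begin{abstract}
We determine how many bits a deterministic time-marching method must pass from
step to step, in the worst case, to enclose the reachable sets of a bounded,
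time-dependent Lipschitz control system in $\R^d$, $d\ge2$, with tolerance
$\eps$ in $n$ steps. When the control is opposed by a disturbance, the answer
is of exact order $\eps^{-d}n^{(d-1)/2}$ for $n\le c_0/\eps$, however the sets
are represented. Without a disturbance, it is $\eps^{-d}$ up to logarithmic
factors, which is the size of a single enclosure. The computations within a
step are unrestricted in both results.
\end{abstract}

\section{Introduction}

Most numerical methods for reachable sets march in time. They apply the flow of
the system to the current set for a short while and replace the result with a
set that can be stored. The errors caused by these replacements accumulate,
which is known as the wrapping effect, see \cite{Moore}.

\medskip

For Euler's scheme on a grid of width $\rho$, each replacement contributes an
error of order $\rho$, see \cite{Beyn,Komarov}. To meet a tolerance $\eps$ in
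$n$ steps, one therefore takes $\rho\approx\eps/n$ and works with up to
$(n/\eps)^d$ grid points, although $\eps^{-d}$ bits suffice to write down the
result. Rieger and Wawryk \cite{RW1} identify the wrapping effect as the reason
for this fine resolution and reduce the cost by selecting step-sizes and grids
adaptively. Further savings come from storing only boundaries, see
\cite{Rieger,RW2}. In both \cite{RW1} and \cite{RW2}, the grid width remains
proportional to the square of the step-size. To say what an optimal space-time
discretization is, one needs to know how much of this resolution is required by
the problem, and how much only by the method.

\medskip

In special situations, the wrapping effect is known to be avoidable. For linear
time-invariant systems, it can be eliminated by reordering the computation, see
\cite{Girard}, and for enclosures of orbits, it can be controlled by a cascade of
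zonotopes, see \cite{Kuehn}.

When a disturbance acts against the control, reachable sets are the winning sets
of a differential game. They are approximated by viability algorithms, see
\cite{CQS}, or through Hamilton--Jacobi equations, see \cite{MBT}. The classical
error estimate for monotone schemes from \cite{CL} again calls for a grid of
width $\eps^2$.

Lower bounds are available for methods that sample independent trajectories, see
\cite{Liu1,Liu2}. We are not aware of an earlier lower bound that quantifies the
wrapping effect independently of the set representation.

\medskip

In this paper, we consider all deterministic marching methods at once and count
the bits they pass from one step to the next. For bounded systems in $\R^d$,
$d\ge2$, that are Lipschitz in time and state, and for compact initial sets in
the unit ball, we obtain two worst-case results.

In the presence of a disturbance, the least possible number of bits is of order
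\[\eps^{-d}\,n^{(d-1)/2}\qquad\text{for }1\le n\le c_0/\eps,\]
where $c_0$ depends only on the dimension and the bounds on the data, see Theorem
\ref{thm:sharp}. For $n\approx1/\eps$, this is $\eps^{-(3d-1)/2}$, which lies
strictly between the size $\eps^{-d}$ of the result and the size $\eps^{-2d}$ of
Euler's grid. The corresponding lower bound for the total number of bits also
holds for methods with adaptive short steps and any number of sweeps, and for
certificates that are verified step by step, see Theorem \ref{thm:lower}.

Without a disturbance, which is the setting of \cite{RW1}, the power of $n$
disappears. A marching method needs $\eps^{-d}$ bits up to logarithmic factors,
see Theorem \ref{thm:undisturbed}. In this sense, the polynomial cost of the
wrapping effect is intrinsic for games, but not for control systems.

The upper bounds concern the information carried across the temporal nodes. We do
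not bound the arithmetic or the workspace needed within a step, and we make no
claim about running times. The lower bound with disturbances uses time-dependent
systems with general convex velocity sets and an initial set with many
components. Particular systems can be much cheaper.

\medskip

The proofs draw on several known ideas. For games, the upper bound combines a set
version of the regularization in \cite{LL} with the entropy estimate from
\cite{Bronshtein}. The lower bound combines inclusions of the kind used in
Pontryagin's alternating sums \cite{Pontryagin} with a counting argument from
communication complexity \cite{AMS}. For control systems, we tabulate
displacements over dyadic time-intervals, as in the phase flow method \cite{YC},
and merge the tables as in \cite{BS,Kuehn}. The decisive observation is that two
displacements per grid cell preserve a mollified comparison inequality. This is
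reminiscent of the two values per interval kept in \cite{KMPS} for the subset sum
problem, and of the mollification of subsolutions in \cite{Krylov}.

\section{Notation}

We fix $d\ge2$ and $L,P,T>0$. The symbols $c,c_0,C,C_1$ denote positive constants
that depend only on these four numbers, and $c$ and $C$ may change from line to
line. We write $|\cdot|$ for the Euclidean norm, $B_r$ for the closed ball of
radius $r$ about the origin, and $\dist_H$ for the Hausdorff distance. Sums of
sets are Minkowski sums, and
\[A\ominus B_r:=\{x\in\R^d:x+B_r\subset A\}.\]
The support function of a compact set $K$ is $e\mapsto\max_{x\in K}x\cdot e$. We
denote positive and negative parts by $(\cdot)_+$ and $(\cdot)_-$ and
cardinalities by $\#$. Logarithms are to base $2$. Throughout, we have
$\eps\in(0,1]$, $n\ge1$, $h:=T/n$ and $t_k:=kh$.

\section{Marching methods for reachable sets}

An \emph{admissible system} is a differential equation
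\begin{equation}\label{system}
\dot y(t)=f(t,y(t),u(t),w(t)),\qquad u(t)\in U,\quad w(t)\in W,
\end{equation}
on $[0,T]\times\R^d$, where $U$ and $W$ are nonempty compact subsets of Euclidean
spaces, and $f$ is continuous with
\[|f|\le P,\qquad|f(t,x,u,w)-f(s,y,u,w)|\le L(|t-s|+|x-y|).\]
The control $u$ and the disturbance $w$ are measurable. The system is
\emph{undisturbed} if $W$ is a singleton. Initial sets $X_0\subset B_1$ are
nonempty and compact, and $y(\cdot\,;t,x,u,w)$ is the solution with $y(t)=x$.

To treat both cases with one definition, we let $t$ be the time remaining in the
game, so that play proceeds from $t$ down to $0$. A \emph{strategy} on $[s,t]$ is
a map $\alpha$ from disturbances to controls such that, for every $r\in[s,t]$,
disturbances that agree a.e.\ on $[r,t]$ have images that agree a.e.\ on $[r,t]$.

\begin{definition}
For $A\subset\R^d$ and $0\le s\le t\le T$, let $\Phi_{s,t}(A)$ be the set of all
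$x$ for which some strategy $\alpha$ achieves $y(s;t,x,\alpha(w),w)\in A$ for
every $w$. We put
\[R(t):=\Phi_{0,t}(X_0),\qquad R_\eps(t):=\Phi_{0,t}(X_0+B_\eps),\]
and we call $A$ an \emph{$\eps$-enclosure} of $R(t)$ if
$R(t)\subset A\subset R_\eps(t)$.
\end{definition}

For an undisturbed system, $R(t)$ is the usual set of states reachable from $X_0$
at time $t$, and every $\eps$-enclosure is within Hausdorff distance $e^{LT}\eps$
of it. In general, $R(t)$ is a backward reachable set with target $X_0$, written
in reversed time. It need not depend continuously on $X_0$, which is why the
tolerance is placed on the target.

\medskip

We need the following standard facts. The second is the dynamic programming
principle, compare \cite{ES}.

\begin{lemma}\label{lem:basic}
The maps $\Phi_{s,t}$ preserve inclusions, and for $r\le s\le t$ and $\rho\ge0$,
\begin{align}
&\Phi_{s,t}(A)\subset A+B_{P(t-s)},\label{speed}\\
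&\Phi_{r,t}(A)=\Phi_{s,t}(\Phi_{r,s}(A)),\label{dpp}\\
&\Phi_{s,t}(A)+B_{e^{-L(t-s)}\rho}\subset\Phi_{s,t}(A+B_\rho).\label{margin}
\end{align}
\end{lemma}

\begin{proof}
Monotonicity and \eqref{speed} are clear. A winning strategy on $[r,t]$ restricts
to a strategy on $[s,t]$, and once the disturbance on $[s,t]$ is fixed, it induces
a winning strategy on $[r,s]$. Conversely, we can choose a winning strategy for
each point of $\Phi_{r,s}(A)$ and switch to it at time $s$. This proves
\eqref{dpp}. For \eqref{margin}, we use the same strategy from a shifted point and
apply Gronwall's inequality.
\end{proof}

By \eqref{speed} and \eqref{margin}, the grid cubes of diameter $e^{-LT}\eps$ that
meet $R(t)$ form an $\eps$-enclosure, which can be stored in $C\eps^{-d}$ bits. A
marching method may need more, because it must be able to continue from what it
has stored.

\begin{definition}\label{def:marching}
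A \emph{marching method} with $n$ steps and $b$ bits consists of arbitrary maps
$E_k$ and $D_k$, $0\le k\le n$, which generate words $\sigma_k\in\{0,1\}^b$ and
sets $A_k\subset\R^d$ by
\[\sigma_0=E_0(X_0),\qquad\sigma_k=E_k(\sigma_{k-1},f|_{[t_{k-1},t_k]}),\qquad
A_k=D_k(\sigma_k).\]
Let $b(\eps,n)$ be the least $b$ for which some marching method returns an
$\eps$-enclosure $A_k$ of $R(t_k)$ for every $k$, every $X_0$ and every admissible
system. Let $b_0(\eps,n)$ be the same quantity for undisturbed systems.
\end{definition}

The word $\sigma_k$ may encode grid points, a boundary, zonotopes, coefficients of
a level set function or any auxiliary data. The output alone forces
\begin{equation}\label{trivial}
b(\eps,n)\ge b_0(\eps,n)\ge c\eps^{-d}.
\end{equation}
To see this, take $f=0$ and at least $\max\{2,c\eps^{-d}\}$ points in $B_1$ with
mutual distances greater than $\eps$. Different nonempty subsets $X_0$ of these
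points have no common $\eps$-enclosure.

\medskip

Our main lower bound applies to a larger class of methods.

\begin{definition}\label{def:local}
Fix $X_0$, $\eps$ and $h$. A \emph{local method} is a finite set $Z$ of
\emph{records}. Each record $\zeta$ comes with a set $A(\zeta)\subset\R^d$ and a
list of tests, and each test is a condition on the restriction of $f$ to a
time-interval of length at most $h$. We call $\zeta$ \emph{consistent} with $f$ if
$f$ passes all its tests. For every admissible system, we require that
\begin{itemize}
\item[i)] $A(\zeta)\subset R_\eps(T)$ for every consistent record $\zeta$, and
\item[ii)] $R(T)\subset A(\zeta)$ for at least one consistent record $\zeta$.
\end{itemize}
The \emph{cost} of the method is $\log\#Z$.
\end{definition}

A marching method with $b$ bits that returns $\eps$-enclosures yields a local
method of cost at most $nb$. Its records are the sequences
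$(\sigma_1,\ldots,\sigma_n)$, and the $k$-th test checks the equation for
$\sigma_k$. Further instances are given in Section \ref{sec:examples}.

\section{Optimal storage in the presence of disturbances}\label{sec:games}

We begin with the upper bound. By \eqref{margin}, a margin of balls around the
exact reachable set survives the flow. It is therefore enough to record the union
of all balls of a suitable radius that fit into the current set.

We use Bronshtein's theorem \cite{Bronshtein}: for $\delta\in(0,1]$, the nonempty
compact convex subsets of $B_2\subset\R^d$ admit a $\delta$-net with respect to
$\dist_H$ whose cardinality has logarithm at most $C\delta^{-(d-1)/2}$.

\begin{lemma}\label{lem:compress}
For $r\in(0,1]$ and $\delta\in(0,\frac14]$, there is a map $\Pi_{r,\delta}$ on the
subsets of $B_{2+PT}$ that satisfies
\[(A\ominus B_r)+B_{(1-2\delta)r}\subset\Pi_{r,\delta}(A)\subset A\]
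and whose values can be encoded in $Cr^{-d}\delta^{-(d-1)/2}$ bits.
\end{lemma}

\begin{proof}
For nonempty $Y\subset B_{1/2}$, let $Y^+$ be the union of the open unit balls with
centers in $Y$, and let
\[Y^*:=\bigcap_{y\in Y}\{\xi\in\R^d:(1-|y|^2)|\xi|^2+2y\cdot\xi\le1\}.\]
This is an intersection of closed balls, and hence compact and convex. Expanding
$|x-y|^2\ge1$, we see that
\begin{equation}\label{inversion}
x\notin Y^+\iff x/|x|^2\in Y^*\qquad\forall\,x\ne0.
\end{equation}
In particular, we have $B_{2/3}\subset Y^*\subset B_2$.

By Bronshtein's theorem, there is a family $\mc Y$ of such sets $Y$ with
$\log\#\mc Y\le C\delta^{-(d-1)/2}$ such that every $Y$ has a partner
$\tilde Y\in\mc Y$ with $\dist_H(Y^*,\tilde Y^*)\le\delta/3$. With
$\lambda:=1+\delta/2$, convexity gives $Y^*\subset\lambda\tilde Y^*$ and
$\tilde Y^*\subset\lambda Y^*$, so that \eqref{inversion} implies
\[\lambda^{-2}Y^+\subset\lambda^{-1}\tilde Y^+\subset Y^+.\]
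We have $\lambda^{-2}=1-\theta$ with $0<\theta\le\delta$. For $y\in Y$, the open
ball with center $(1-\theta)y$ and radius $1-\theta$ contains $y+B_{1-2\delta}$,
because $\theta|y|+1-2\delta<1-\theta$. Hence
\[Y+B_{1-2\delta}\subset\lambda^{-1}\tilde Y^+\subset Y+B_1.\]

Now cover $B_{2+PT}$ with at most $Cr^{-d}$ fixed balls $x_i+B_{r/2}$, and put
$Y_i:=r^{-1}((A\ominus B_r)-x_i)\cap B_{1/2}$. The union of the sets
$x_i+r\lambda^{-1}\tilde Y_i^+$ over all $i$ with $Y_i\ne\emptyset$ has the
required properties.
\end{proof}

\begin{algorithm}[ht]
\KwIn{Tolerance $\eps$, number of steps $n$, initial set $X_0$.}
\KwOut{Enclosures $A_0,\ldots,A_n$.}
$\delta\gets\frac1{4n}$; $r_0\gets\eps$; $A_0\gets\Pi_{r_0,\delta}(X_0+B_\eps)$\;
\For{$k\gets1$ \KwTo $n$}{
$r_k\gets(1-2\delta)e^{-Lh}r_{k-1}$\;
$A_k\gets\Pi_{r_k,\delta}(\Phi_{t_{k-1},t_k}(A_{k-1}))$\;}
\caption{Marching with inscribed balls}\label{alg:balls}
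\end{algorithm}

\begin{theorem}\label{thm:upper}
For all $\eps\in(0,1]$ and $n\ge1$, Algorithm \ref{alg:balls} returns
$\eps$-enclosures, and we have $b(\eps,n)\le C\eps^{-d}n^{(d-1)/2}$.
\end{theorem}

\begin{proof}
We claim that
\[R(t_k)+B_{(1-2\delta)r_k}\subset A_k\subset R_\eps(t_k).\]
For $k=0$, this is Lemma \ref{lem:compress}. If it holds for $k-1$, then Lemma
\ref{lem:basic} yields
\[R(t_k)+B_{r_k}\subset\Phi_{t_{k-1},t_k}(A_{k-1})\subset R_\eps(t_k)\subset B_{2+PT},\]
and Lemma \ref{lem:compress} gives the claim for $k$. Since
$r_k\ge(1-2\delta n)e^{-LT}\eps=e^{-LT}\eps/2$, the same lemma bounds the number of
bits needed for $A_k$.
\end{proof}

\medskip

Now we construct systems for which this bound cannot be improved. Their initial set
consists of about $\eps^{-d}$ small balls. Control and disturbance are equally
strong, except that in each step and near each ball, the disturbance has a slight
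advantage in some of about $n^{(d-1)/2}$ directions. A ball disappears if one
direction is favored often, and it survives if the directions take turns.

Let $162\le n\le c_0/\eps$, where $c_0$ is chosen below. We put
\[m:=81,\quad N:=\lfloor n/2\rfloor,\quad q:=\lfloor N/m\rfloor,\quad H:=T/N,\quad s_k:=kH,\]
as well as
\[\eta:=\eps/q,\qquad\nu:=2\eps/H,\qquad\mu:=\eta/H,\qquad\omega:=2m\eps/(LT).\]
Then $q\ge1$, $H\ge2h$, and $\mu\le2m\eps/T=L\omega$. We choose a set
$\mc O\subset B_{1/2}$ of centers such that the balls $o+B_{10\eps+\omega}$ are
pairwise disjoint, and a set $\mc P$ of unit vectors such that the caps
\begin{equation}\label{caps}
\{e\in\R^d:|e|=1,\ p\cdot e>\tfrac{\eps}{\eps+\eta}\},\qquad p\in\mc P,
\end{equation}
are pairwise disjoint. On such a cap, we have $|e-p|^2<2/(q+1)$. Taking maximal
separated sets, we can thus achieve that $\mc J:=\mc O\times\mc P$ satisfies
\begin{equation}\label{size}
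\#\mc J\ge c\eps^{-d}n^{(d-1)/2}.
\end{equation}
The initial set is $X_0:=\mc O+B_{4\eps}$.

A \emph{schedule} is a sequence $(S_1,\ldots,S_{qm})$ of subsets of $\mc J$, which
we extend by $S_k:=\emptyset$ for $qm<k\le N$. For $1\le i\le q$, the indices
$(i-1)m<k\le im$ form the $i$-th \emph{round}. Let
$\chi(x):=(1-\dist(x,B_{10\eps})/\omega)_+$. On each $[s_{k-1},s_k]$, let
$\vartheta$ be the symmetric hat function of height $1$ supported on the middle
half of the interval, and put
\[\beta_p(t,x):=\vartheta(t)\sum_{o:\,(o,p)\in S_k}\chi(x-o).\]
The system of the schedule is given by $U:=B_1$ and
\begin{equation}\label{hard}
\begin{aligned}
W&:=\Big\{(w_0,(w_p)_p)\in\R^d\times[0,1]^{\mc P}:|w_0|+\sum_pw_p\le1\Big\},\\
f(t,x,u,w)&:=\nu u-g(t,x,w),\\
g(t,x,w)&:=\nu w_0+\sum_pw_p\,(\nu+\mu\beta_p(t,x))\,p.
\end{aligned}
\end{equation}
We have $|f|\le2\nu+\mu\le5\eps/H$, and $f$ has Lipschitz constants
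$\mu/\omega\le L$ in $x$ and $4\mu/H\le C\eps n$ in $t$. We fix $c_0\le1$ so small
that $\eps n\le c_0$ makes all these systems admissible. Then also
$X_0\subset B_1$. Note that every trajectory has length at most $5\eps$ on
$[s_{k-1},s_k]$, and that
\begin{equation}\label{displacement}
y(s_{k-1})=y(s_k)+\int_{s_{k-1}}^{s_k}\big(g(t,y(t),w(t))-\nu u(t)\big)\,dt.
\end{equation}

We first show that advantages in a single direction add up.

\begin{lemma}\label{lem:erase}
If $(o,p)\in S_k$ for at least $qm/2$ indices $k$, then $R_\eps(T)$ does not meet
$o+B_{10\eps}$.
\end{lemma}

\begin{proof}
Let $N_k(o,p):=\#\{i\le k:(o,p)\in S_i\}$. We prove by induction that every
$x\in R_\eps(s_k)$ satisfies, for some $o\in\mc O$,
\begin{equation}\label{erosion}
|x-o|\le5\eps\quad\text{and}\quad
p\cdot(x-o)\le5\eps-\tfrac\eta4N_k(o,p)\quad\forall\,p\in\mc P.
\end{equation}
This is clear for $k=0$. Let $x\in R_\eps(s_k)$. By \eqref{dpp}, some strategy
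achieves $y(s_{k-1})\in R_\eps(s_{k-1})$ for every disturbance. The center $o$
associated with $y(s_{k-1})$ satisfies $|x-o|\le10\eps$, so it does not depend on
the disturbance. Moreover, the trajectory stays in $o+B_{10\eps}$ on
$[s_{k-1},s_k]$.

For a unit vector $e$, the constant disturbance $w_0=e$ yields
$e\cdot y(s_{k-1})\ge e\cdot x$ by \eqref{displacement}. Hence $|x-o|\le5\eps$. The
constant disturbance $w_p=1$ yields
\[p\cdot y(s_{k-1})\ge p\cdot x+\mu\int_{s_{k-1}}^{s_k}\beta_p(t,y(t))\,dt,\]
where the last term is $\mu H/4=\eta/4$ if $(o,p)\in S_k$, and zero otherwise. This
proves \eqref{erosion}. If $N_N(o,p)\ge qm/2$, then
$\frac\eta4N_N(o,p)\ge m\eps/8>10\eps$, so no point satisfies \eqref{erosion} with
$k=N$ and this center.
\end{proof}

In contrast, advantages in different directions do not add up.

\begin{lemma}\label{lem:survive}
If the sets $S_k$ are pairwise disjoint within each round, then
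$\mc O+B_\eps\subset R(T)$.
\end{lemma}

\begin{proof}
For $\rho\in[\eps,2\eps]$ and $S\subset\mc P$, let
\[K_\rho(S):=\conv\big(B_\rho\cup\{(\rho+\eta)p:p\in S\}\big).\]
Since the caps \eqref{caps} are disjoint, the support function of $K_\rho(S)$ at a
unit vector $e$ is
\[\rho+\sum_{p\in S}\big(\eta\,p\cdot e-\rho(1-p\cdot e)\big)_+.\]
Each term of the sum is nonincreasing in $\rho$. Comparing support functions, we
obtain
\begin{equation}\label{spikes}
K_\rho(S)+K_{2\eps}(S')\subset K_\rho(S\cup S')+B_{2\eps}
\qquad\text{whenever }S\cap S'=\emptyset.
\end{equation}

Fix $o\in\mc O$, and write $S_k^o:=\{p:(o,p)\in S_k\}$. Let $Y_0:=B_{2\eps}$, let
\[Y_k:=K_{2\eps-i\eta}(S^o_{k+1}\cup\dots\cup S^o_{im})\qquad\text{for $k$ in round $i$},\]
and let $Y_k:=B_\eps$ for $qm<k\le N$. Then $Y_{im}=B_{2\eps-i\eta}$, $Y_N=B_\eps$,
and $Y_k\subset B_{2\eps}$ for all $k$. Inclusion \eqref{spikes} gives
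\begin{equation}\label{bridge}
Y_k+K_{2\eps}(S_k^o)\subset Y_{k-1}+B_{2\eps}\qquad\text{for }1\le k\le N,
\end{equation}
where we also use $K_{2\eps-i\eta}(\mc P)\subset B_{2\eps-(i-1)\eta}$ for the first
index of round $i$.

Starting from $y(T)\in o+B_\eps$ with $e_N:=0$, the controller maintains a
decomposition
\[y(s_k)=o+z_k+e_k,\qquad z_k\in Y_k,\quad|e_k|\le2\eps,\]
by applying the constant control $u=e_k/(2\eps)$ on $[s_{k-1},s_k]$. Indeed, the
trajectory stays in $o+B_{9\eps}$ on this interval, so $Hg$ takes values in the
convex set $K_{2\eps}(S^o_k)$. By \eqref{displacement} and \eqref{bridge}, we have
\[y(s_{k-1})\in o+z_k+K_{2\eps}(S_k^o)\subset o+Y_{k-1}+B_{2\eps},\]
and we let $z_{k-1}$ be the point of $Y_{k-1}$ nearest to $y(s_{k-1})-o$. The
control on $[s_{k-1},s_k]$ depends only on the disturbance on $[s_k,T]$, so this is
a strategy. It achieves $y(0)\in o+B_{4\eps}\subset X_0$.
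\end{proof}

A local method has to tell these two situations apart without ever seeing two of
the sets $S_k$ together.

\begin{theorem}\label{thm:lower}
Let $162\le n\le c_0/\eps$ and $h=T/n$. There is an initial set $X_0$ for which
every local method has cost at least $c\eps^{-d}n^{(d+1)/2}$.
\end{theorem}

\begin{proof}
We use the above set $X_0$ and identify schedules with their systems. We call a
schedule \emph{balanced} if, in every round, every $j\in\mc J$ belongs to exactly
one $S_k$. There are $m^{q\#\mc J}$ balanced schedules. By Lemma \ref{lem:survive}
and condition ii), each of them is consistent with a record $\zeta$ such that
$\mc O\subset A(\zeta)$. We fix a record that arises in this way.

\medskip

\noindent\textbf{Step 1:} The schedules consistent with $\zeta$ form a product.

\medskip

The open intervals on which $\vartheta>0$ are separated by gaps of length
$H/2\ge h$. Hence each test depends on at most one of the sets $S_k$, and the
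consistent schedules form a nonempty product $\mc S_1\times\dots\times\mc S_{qm}$.

\medskip

\noindent\textbf{Step 2:} This product contains few balanced schedules.

\medskip

For $j=(o,p)\in\mc J$, let $\mc T_j$ be the set of all $k$ such that $j$ belongs to
some member of $\mc S_k$. By Step 1, there is a consistent schedule with $j\in S_k$
for all $k\in\mc T_j$. For this schedule, condition i) gives
$o\in A(\zeta)\subset R_\eps(T)$, so Lemma \ref{lem:erase} implies
$\#\mc T_j<qm/2$.

A consistent balanced schedule is determined by the choice of one element of
$\mc T_j$ for every $j$ and every round. By the inequality of arithmetic and
geometric means, the number of such choices is at most
\[\prod_{j\in\mc J}(\#\mc T_j/q)^q\le(m/2)^{q\#\mc J}.\]
Consequently, at least $2^{q\#\mc J}$ records are needed to cover all balanced
schedules. The result follows from \eqref{size} and $q\ge cn$.
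\end{proof}

We can now state the exact order of the storage.

\begin{theorem}\label{thm:sharp}
For $d\ge2$ and $1\le n\le c_0/\eps$, we have
\[c\,\eps^{-d}n^{(d-1)/2}\le b(\eps,n)\le C\,\eps^{-d}n^{(d-1)/2}.\]
\end{theorem}

\begin{proof}
The upper bound is Theorem \ref{thm:upper}. For $n<162$, the lower bound follows
from \eqref{trivial}. Otherwise, it follows from Theorem \ref{thm:lower}, because
there is a local method of cost at most $nb(\eps,n)$.
\end{proof}

\begin{remark}
A bound that is weaker by one factor $n$ holds for randomized methods, in the same
range of $n$ as in Theorem \ref{thm:lower}. Consider a method that extends its
record one bit at a time. Each bit depends on the record, on fresh random numbers,
and on $f$ in a time-interval of length at most $h$ selected by the record. Suppose
that the final record determines an $\eps$-enclosure of $R(T)$ with probability at
least $9/10$.

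By \cite{BJKS}, if $m$ players hold subsets of $\mc J$ and must decide with this
probability whether the sets are pairwise disjoint or have a common element, then
they must write at least $c\#\mc J/m^2$ bits on a shared blackboard in the worst
case. The players can simulate the method on the schedule that repeats their sets
in every round. By Lemmas \ref{lem:erase} and \ref{lem:survive}, they only need to
check whether the output contains $\mc O$. Hence some record has at least
$c\eps^{-d}n^{(d-1)/2}$ bits.
\end{remark}

\section{Nearly optimal storage without disturbances}\label{sec:control}

In this section, the system is undisturbed, and we omit $w$ from the notation. The
velocity sets need not be convex. Instead of a set on a fine grid, we store a few
accurate displacements for each cell of a coarse grid. The following lemma shows
how to select them.

\begin{lemma}\label{lem:two}
Let $\mc G$ be a finite nonempty family of integrable functions on a cube $Q$. Let
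$g_1\in\mc G$ maximize $\int_Qg$, and let $g_2\in\mc G$ maximize $\int_Q(g-g_1)_+$.
Then
\[\int_Q\kappa g\le\int_Q\kappa\max\{g_1,g_2\}\]
for every $g\in\mc G$ and every measurable weight $\kappa$ with values in an
interval $[\kappa_0,2\kappa_0]$, where $\kappa_0>0$.
\end{lemma}

\begin{proof}
The choice of $g_1$ ensures $\int_Q(g-g_1)_-\ge\int_Q(g-g_1)_+$. Therefore,
\begin{align*}
\int_Q\kappa(g-g_1)&\le2\kappa_0\int_Q(g-g_1)_+-\kappa_0\int_Q(g-g_1)_-\\
&\le\kappa_0\int_Q(g-g_1)_+\le\kappa_0\int_Q(g_2-g_1)_+\le\int_Q\kappa(g_2-g_1)_+.
\qedhere
\end{align*}
\end{proof}

We partition $\R^d$ into \emph{cells} $\rho(j+[0,1)^d)$, $j\in\Z^d$, where $\rho>0$
is chosen later, and we put
\[\delta:=\frac1{8n},\qquad a:=\sqrt d\,\rho\,(1+d\log(8dn)),\qquad
\Lambda:=\rho\tanh(Lh/2)\,\Z^d.\]
Let $\kappa$ be the probability density proportional to $2^{-\|z\|_1/(d\rho)}$, and
define
\[M\varphi(x):=\int_{x+B_a}\kappa(x-y)\varphi(y)\,dy.\]
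The operator $M$ is linear and monotone with $M1\le1$. For every $x$, the function
$\kappa(x-\cdot)$ varies by a factor of at most $2$ on each cell. The $\kappa$-mass
of $\{|z_i|>s\}$ is $2^{-s/(d\rho)}$, so the mass outside $B_{a-\sqrt d\rho}$ is at
most $\delta$. Since cells have diameter $\sqrt d\rho$, it follows that
\begin{equation}\label{tail}
\sum_{\text{cells }Q\subset x+B_a}\ \int_Q\kappa(x-y)\,dy\ge1-\delta
\qquad\forall\,x\in\R^d.
\end{equation}

Let $\lm:=\lfloor\log n\rfloor+1$. The \emph{root} is the interval $[0,2^{\lm}h]$,
which extends beyond $T$. The \emph{blocks} of level $\ell=\lm,\ldots,0$ are its
dyadic subintervals of length $2^\ell h$, and $I'$ and $I''$ denote the left and
right half of a block $I$.

With each block $I\subset[0,T]$, we associate a \emph{table} $V_I$, which assigns
at most two vectors from $\Lambda$ to each cell. We write $V_I(x)$ for the entry of
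the cell containing $x$ and put
\[\Psi_I\varphi(x):=\max\big(\{0\}\cup\{\varphi(x-v):v\in V_I(x)\}\big).\]
With each block $I$ that begins in $[0,T]$, we associate a measurable function
$\varphi_I:\R^d\to[0,1]$. Both are defined recursively by the following rules.

\begin{itemize}
\item[i)] The function of the root is the indicator of the union of all cells that
meet $X_0+B_{(\lm+2)a}$. Furthermore,
\begin{equation}\label{recursion}
\varphi_{I'}:=M\varphi_I,\qquad\varphi_{I''}:=\Psi_{I'}\varphi_{I'}.
\end{equation}
\item[ii)] A pair $(x,v)$ is \emph{$r$-valid} for $I=[s,t]$ if some control $u$
satisfies
\[|x-v-y(s;t,x,u)|\le(e^{L(t-s)}-1)\,r.\]
At level $0$, the \emph{moves} of $I$ are the $a$-valid pairs in
$\R^d\times\Lambda$. At higher levels, they are the pairs $(x,v'+v'')$ with
$v''\in V_{I''}(x)$ and $v'\in V_{I'}(x-v'')$.
\item[iii)] A vector $v$ is a \emph{candidate} for a cell $Q$ if $(x,v)$ is a move
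of $I$ for some $x$ with $Q\subset x+B_a$, and $\varphi_I(\cdot-v)$ does not vanish
identically on $Q$. The entry of $V_I$ at $Q$ consists of the candidates selected
by Lemma \ref{lem:two} from the functions $\varphi_I(\cdot-v)$, with a fixed rule
for ties. It is empty if there is no candidate.
\end{itemize}

The objects are constructed in the order $\varphi_I$, $\varphi_{I'}$, $V_{I'}$,
$\varphi_{I''}$, $V_{I''}$, $V_I$. By induction on the level, the vectors in the
moves of a block form a bounded subset of $\Lambda$, so there are only finitely
many candidates. The output at time $t_k$ is
\begin{equation}\label{output}
A_k:=\{\varphi_{[t_k,t_{k+1}]}>0\}+B_{2a},\qquad0\le k\le n.
\end{equation}

We first check that the tables describe approximate trajectories. Their accuracy
deteriorates with the level of a block, not with the number of steps in it.

\begin{lemma}\label{lem:valid}
If $I$ has level $\ell$ and $v\in V_I(x)$, then $(x,v)$ is $(\ell+2)a$-valid for $I$.
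\end{lemma}

\begin{proof}
By Gronwall's inequality, we have
\[|(y(s;t,x,u)-x)-(y(s;t,\tilde x,u)-\tilde x)|\le(e^{L(t-s)}-1)|x-\tilde x|.\]
Hence, if $(x,v)$ is $r$-valid, then $(\tilde x,v)$ is $(r+|x-\tilde x|)$-valid. By
rule iii), it suffices to show that moves of level $\ell$ are $(\ell+1)a$-valid.

For $\ell=0$, this is their definition. For $\ell\ge1$, let the halves of $I$ have
length $\tau$. By induction, the pairs $(x,v'')$ and $(x-v'',v')$ in rule ii) are
$r$-valid for $I''$ and $I'$ with $r=(\ell+1)a$. Concatenating the two controls, we
miss $x-v''-v'$ by at most
\[e^{L\tau}(e^{L\tau}-1)r+(e^{L\tau}-1)r=(e^{2L\tau}-1)r.\qedhere\]
\end{proof}

\begin{lemma}\label{lem:outer}
There is $C_1$ such that $C_1\lm a<\eps$ implies
$\{\varphi_I>0\}+B_{2a}\subset R_\eps(s)$ for every block $I$ that begins at a time
$s\le T$.
\end{lemma}

\begin{proof}
Let $\Delta(t,x):=\inf_u\dist(y(0;t,x,u),X_0)$. This function is $e^{LT}$-Lipschitz
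in $x$ and satisfies $\Delta(t,x)\le\Delta(s,y(s;t,x,u))$ for $s\le t$. Moreover,
$\Delta(t,x)<\eps$ implies $x\in R_\eps(t)$.

By \eqref{recursion}, the function $\varphi_I$ arises from that of the root by at
most $\lm$ applications of $M$, interleaved with the operators $\Psi_J$ of the
maximal blocks $J\subset[0,s]$ in chronological order. We follow the supremum of
$\Delta$ over the set where the current function is positive. Initially, it is at
most $(\lm+3)a$. An application of $M$ increases it by at most $e^{LT}a$. An
application of $\Psi_J$ advances the time by $|J|$, and by Lemma \ref{lem:valid},
it increases the supremum by at most $e^{LT}(e^{L|J|}-1)(\lm+2)a$. Since
$\sum_J(e^{L|J|}-1)\le e^{LT}-1$, we arrive at $\Delta(s,\cdot)\le C_1\lm a$ on
$\{\varphi_I>0\}+B_{2a}$.
\end{proof}

Next, we show that no part of the reachable set is lost, although almost all moves
are discarded.

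\begin{lemma}\label{lem:inner}
We have $R(t_k)\subset A_k$ for $0\le k\le n$.
\end{lemma}

\begin{proof}
Let $y$ be a solution on $[0,T]$ with $y(0)\in X_0$. We choose $y_k\in\Lambda$ with
\[|y_k-y(t_k)|\le\sqrt d\rho\tanh(Lh/2)\le a\tanh(Lh/2).\]
Using the control of $y$ and the identity $(e^{Lh}+1)\tanh(Lh/2)=e^{Lh}-1$, we see
that $(y_k,y_k-y_{k-1})$ is a move of $[t_{k-1},t_k]$.

\medskip

\noindent\textbf{Step 1:} Every move $(x,v)$ of a block $I$ satisfies
\begin{equation}\label{key}
M\Psi_I\varphi_I(x)\ge M\varphi_I(x-v)-\delta.
\end{equation}

Let $Q\subset x+B_a$ be a cell. Either $\varphi_I(\cdot-v)$ vanishes on $Q$, or $v$
is a candidate for $Q$ and Lemma \ref{lem:two} applies. In both cases,
\[\int_Q\kappa(x-z)\varphi_I(z-v)\,dz\le\int_Q\kappa(x-z)\Psi_I\varphi_I(z)\,dz.\]
Summing over these cells and using \eqref{tail} and $0\le\varphi_I\le1$, we obtain
\eqref{key}.

\medskip

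\noindent\textbf{Step 2:} Every block $I=[t_i,t_k]\subset[0,T]$ of level $\ell$
satisfies
\begin{equation}\label{block}
M^{\ell+1}\Psi_I\varphi_I(y_k)\ge M^{\ell+1}\varphi_I(y_i)-(2^{\ell+1}-1)\delta.
\end{equation}

For $\ell=0$, this is \eqref{key}. Let $\ell\ge1$, and let $t_j$ be the midpoint of
$I$. Maximizing \eqref{key} over all moves at $x$ gives the pointwise inequality
\[M\Psi_I\varphi_I\ge\Psi_{I''}\Psi_{I'}M\varphi_I-\delta
=\Psi_{I''}\varphi_{I''}-\delta,\]
which is trivial at points without a move. We apply $M^\ell$ and use the induction
hypothesis for $I''$ and then for $I'$. In view of \eqref{recursion}, this yields
\begin{align*}
M^{\ell+1}\Psi_I\varphi_I(y_k)
&\ge M^\ell\Psi_{I''}\varphi_{I''}(y_k)-\delta
\ge M^\ell\Psi_{I'}\varphi_{I'}(y_j)-2^\ell\delta\\
&\ge M^{\ell+1}\varphi_I(y_i)-(2^{\ell+1}-1)\delta.
\end{align*}

\medskip

\noindent\textbf{Step 3:} Every block $I$ of level $\ell$ that begins at
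$t_i\le T$ satisfies
\begin{equation}\label{descent}
M^{\ell+1}\varphi_I(y_i)\ge1-(\lm+1)\delta-2i\delta.
\end{equation}

The function of the root equals $1$ on $y_0+B_{(\lm+1)a}$, so \eqref{descent} holds
for the root by \eqref{tail}. Passing from $I$ to $I'$ changes neither side. When
we pass from $I'$ to $I''$, the index $i$ grows by $2^{\ell-1}$, and by
\eqref{block} for $I'$, the left-hand side drops by at most $2^\ell\delta$. This
proves \eqref{descent}.

Since $\lm+1\le2n$, we conclude that
$M\varphi_{[t_k,t_{k+1}]}(y_k)\ge1-4n\delta>0$. Hence $\varphi_{[t_k,t_{k+1}]}$ is
positive somewhere in $y_k+B_a$, and $y(t_k)\in A_k$.
\end{proof}

It remains to observe that the construction can be carried out in a single sweep.

\begin{algorithm}[ht]
\KwIn{Cell width $\rho$, number of steps $n$, initial set $X_0$.}
\KwOut{Enclosures $A_0,\ldots,A_n$ as in \eqref{output}.}
store the cells that define the function of the root, and output $A_0$\;
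\For{$k\gets1$ \KwTo $n$}{
$I\gets[t_{k-1},t_k]$; compute $V_I$\;
\While{$I$ is the right half of a block $J$}{
compute $V_J$; discard $V_{J'}$ and $V_{J''}$; $I\gets J$\;}
store $V_I$, and output $A_k$\;}
\caption{Marching with two displacements per cell}\label{alg:tables}
\end{algorithm}

\begin{theorem}\label{thm:undisturbed}
For all $\eps\in(0,1]$ and $n\ge1$, the storage for undisturbed systems satisfies
\[c\,\eps^{-d}\le b_0(\eps,n)\le C\,\eps^{-d}\,(\log2n)^{2d+1}\log(2n/\eps).\]
\end{theorem}

\begin{proof}
The lower bound is \eqref{trivial}. Since $\lm a\le C\rho(\log2n)^2$, we can choose
$\rho=c\eps/(\log2n)^2\le1$ such that $C_1\lm a<\eps$. By Lemmas \ref{lem:outer}
and \ref{lem:inner}, the sets $A_k$ are $\eps$-enclosures.

After step $k$, Algorithm \ref{alg:tables} holds the function of the root and the
tables of the maximal blocks in $[0,t_k]$. These blocks correspond to the nonzero
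binary digits of $k$, so there are at most $\lm$ of them. By \eqref{recursion}, the
stored data determine $\varphi_I$ for every block $I\supset[t_k,t_{k+1}]$. In
particular, they determine $A_k$. Together with $f|_{[t_k,t_{k+1}]}$, they also
determine the tables of all blocks ending at $t_{k+1}$, because the left halves of
these blocks are among the stored ones. Hence the algorithm is a marching method in
the sense of Definition \ref{def:marching}.

Every stored block is a left half $I'$. By rule iii), its table is empty on all
cells where $\Psi_{I'}\varphi_{I'}=\varphi_{I''}$ vanishes identically. By Lemma
\ref{lem:outer} and \eqref{speed}, this leaves only the at most $C\rho^{-d}$ cells
that meet $B_{2+PT}$. By Lemma \ref{lem:valid}, all entries lie in
$\Lambda\cap B_C$. The spacing of $\Lambda$ is at least $c\rho/n$, so each entry
takes at most $C\log(2n/\eps)$ bits. The function of the root takes $C\rho^{-d}$
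bits, and the total is at most $C\lm\rho^{-d}\log(2n/\eps)$.
\end{proof}

\section{Examples}\label{sec:examples}

Table \ref{table} collects the results for the number of steps $n\approx1/\eps$ of
a first-order scheme. The quantity $\eps^{-(3d-1)/2}$ is the number of points at
spacing $\eps^{3/2}$ on a hypersurface of area $1/\eps$. With disturbances, the
optimal storage thus corresponds to resolving boundaries of this area at scale
$h^{3/2}$, compared with the grid width $h^2$ of Euler's scheme.

\begin{table}[ht]\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|}\hline
&necessary&sufficient\\\hline
a single enclosure&$\eps^{-d}$&$\eps^{-d}$\\\hline
marching without disturbances&$\eps^{-d}$&$\eps^{-d}(\log(2/\eps))^{2d+2}$\\\hline
marching with disturbances&$\eps^{-(3d-1)/2}$&$\eps^{-(3d-1)/2}$\\\hline
\end{tabular}
\caption{Worst-case number of bits per step for $n=\lfloor c_0/\eps\rfloor$ and
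small $\eps$, up to constants. The full grid of Euler's scheme has about
$\eps^{-2d}$ points.}\label{table}
\end{table}

We close with three applications of Section \ref{sec:games}, all for systems with
disturbances and small $\eps$.

\begin{example}
Consider a deterministic scheme composed of Euler-type steps, each of which
evaluates $f$ at one instant of time. Step-sizes and spatial discretizations may be
chosen adaptively over any number of sweeps, as in \cite{RW1}. We take as record
everything that the steps pass on, including the choice of the instants and the
result, and we let the tests repeat the individual steps. This is a local method
for every $h$. By Theorem \ref{thm:lower} with $n=\lfloor c_0/\eps\rfloor$, the
scheme passes on at least $c\eps^{-(3d+1)/2}$ bits in total for some admissible
system.

This order is attained. Let $n=\lceil3e^{LT}T/\eps\rceil$, and freeze $f$ in time
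on each step. Solutions change by at most $(e^{LT}-1)h\le\eps/3$. The proof of
Theorem \ref{thm:upper} does not use continuity in time, and a slightly larger
initial set only changes its constant. Algorithm \ref{alg:balls}, applied to the
frozen system with initial set $X_0+B_{\eps/3}$ and tolerance $\eps/3$, therefore
returns $\eps$-enclosures for the original problem and passes on
$C\eps^{-(3d+1)/2}$ bits in total.
\end{example}

\begin{example}
Some methods search for an entire tube $(A_0,\ldots,A_n)$ with
\[A_0\subset X_0+B_\eps,\qquad A_k\subset\Phi_{t_{k-1},t_k}(A_{k-1}),\]
for instance among the sublevel sets of polynomials or neural networks in $(t,x)$
with coefficients of finite precision. These inclusions are tests in the sense of
Definition \ref{def:local}, and they imply $A_n\subset R_\eps(T)$. Let
$162\le n\le c_0/\eps$, and let $X_0$ be as in Theorem \ref{thm:lower}. If an ansatz
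contains such a tube with $R(T)\subset A_n$ for every admissible system, then its
members cannot all be described with fewer than $c\eps^{-d}n^{(d+1)/2}$ bits. The
tubes generated by Algorithm \ref{alg:balls} show that this order is sharp.
\end{example}

\begin{example}
Theorem \ref{thm:lower} needs time-dependent systems, because one time-interval
reveals an autonomous system completely. For autonomous systems, the construction
bounds the number of evaluations instead. Take $n=\lfloor c_0/\eps\rfloor$, replace
$\vartheta$ by $1$ in \eqref{hard}, and let all $S_k$ equal one set $S$. For
$S=\emptyset$, Lemma \ref{lem:survive} gives $\mc O\subset R(T)$. For
$S=\{(o,p)\}$, the proof of Lemma \ref{lem:erase} gives $o\notin R_\eps(T)$.

Suppose that a deterministic algorithm of any kind accesses the disturbance sets
$g(x,W)$ only by evaluating their support functions at pairs $(x,e)$ with $|e|=1$.
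The two cases give different values only if $x\in o+B_{10\eps+\omega}$ and $e$ lies
in the cap \eqref{caps} of $p$. These regions are disjoint for different pairs
$(o,p)$. To return $\eps$-enclosures for all these systems, the algorithm must
therefore make at least $\#\mc J\ge c\eps^{-(3d-1)/2}$ evaluations when
$S=\emptyset$.
\end{example}

\begin{thebibliography}{99}

\bibitem{AMS}
N.~Alon, Y.~Matias, and M.~Szegedy.
\newblock The space complexity of approximating the frequency moments.
\newblock {\em J. Comput. System Sci.}, 58(1):137--147, 1999.

\bibitem{BJKS}
Z.~Bar-Yossef, T.S. Jayram, R.~Kumar, and D.~Sivakumar.
\newblock An information statistics approach to data stream and communication
complexity.
\newblock {\em J. Comput. System Sci.}, 68(4):702--732, 2004.

\bibitem{BS}
J.L. Bentley and J.B. Saxe.
\newblock Decomposable searching problems I. Static-to-dynamic transformation.
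\newblock {\em J. Algorithms}, 1(4):301--358, 1980.

\bibitem{Beyn}
W.-J. Beyn and J.~Rieger.
\newblock Numerical fixed grid methods for differential inclusions.
\newblock {\em Computing}, 81(1):91--106, 2007.

\bibitem{Bronshtein}
E.M. Bronshtein.
\newblock $\eps$-entropy of convex sets and functions.
\newblock {\em Siberian Math. J.}, 17(3):393--398, 1976.

\bibitem{CQS}
P.~Cardaliaguet, M.~Quincampoix, and P.~Saint-Pierre.
\newblock Set-valued numerical analysis for optimal control and differential games.
\newblock In {\em Stochastic and differential games}, pages 177--247.
Birkh\"auser, Boston, 1999.

\bibitem{CL}
M.G. Crandall and P.-L. Lions.
\newblock Two approximations of solutions of Hamilton--Jacobi equations.
\newblock {\em Math. Comp.}, 43(167):1--19, 1984.

\bibitem{ES}
L.C. Evans and P.E. Souganidis.
\newblock Differential games and representation formulas for solutions of
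Hamilton--Jacobi--Isaacs equations.
\newblock {\em Indiana Univ. Math. J.}, 33(5):773--797, 1984.

\bibitem{Girard}
A.~Girard, C.~Le~Guernic, and O.~Maler.
\newblock Efficient computation of reachable sets of linear time-invariant systems
with inputs.
\newblock In {\em Hybrid systems: computation and control}, pages 257--271.
Springer, Berlin, 2006.

\bibitem{KMPS}
H.~Kellerer, R.~Mansini, U.~Pferschy, and M.G. Speranza.
\newblock An efficient fully polynomial approximation scheme for the subset-sum
problem.
\newblock {\em J. Comput. System Sci.}, 66(2):349--370, 2003.

\bibitem{Komarov}
V.A. Komarov and K.\`E. Pevchikh.
\newblock A method for the approximation of attainability sets of differential
inclusions with given accuracy.
\newblock {\em Zh. Vychisl. Mat. i Mat. Fiz.}, 31(1):153--157, 1991.

\bibitem{Krylov}
N.V. Krylov.
\newblock On the rate of convergence of finite-difference approximations for
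Bellman's equations with variable coefficients.
\newblock {\em Probab. Theory Related Fields}, 117(1):1--16, 2000.

\bibitem{Kuehn}
W.~K\"uhn.
\newblock Rigorously computed orbits of dynamical systems without the wrapping
effect.
\newblock {\em Computing}, 61(1):47--67, 1998.

\bibitem{LL}
J.-M. Lasry and P.-L. Lions.
\newblock A remark on regularization in Hilbert spaces.
\newblock {\em Israel J. Math.}, 55(3):257--266, 1986.

\bibitem{Liu1}
J.~Liu, I.~Tabbara, H.~Sibai, and E.~Mallada.
\newblock On the limits of sampling-based reachability: geometry, dynamics, and
sample complexity.
\newblock arXiv:2607.18606, 2026.

\bibitem{Liu2}
J.~Liu, I.~Tabbara, H.~Sibai, and E.~Mallada.
\newblock Fundamental limits of sampling-based reachability: geometry and flow
distortion.
\newblock arXiv:2610.40473, 2026.

\bibitem{MBT}
I.M. Mitchell, A.M. Bayen, and C.J. Tomlin.
\newblock A time-dependent Hamilton--Jacobi formulation of reachable sets for
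continuous dynamic games.
\newblock {\em IEEE Trans. Automat. Control}, 50(7):947--957, 2005.

\bibitem{Moore}
R.E. Moore.
\newblock {\em Interval analysis}.
\newblock Prentice-Hall, Englewood Cliffs, NJ, 1966.

\bibitem{Pontryagin}
L.S. Pontryagin.
\newblock Linear differential games. II.
\newblock {\em Soviet Math. Dokl.}, 8:910--912, 1967.

\bibitem{Rieger}
J.~Rieger.
\newblock Robust boundary tracking for reachable sets of nonlinear differential
inclusions.
\newblock {\em Found. Comput. Math.}, 15(5):1129--1150, 2015.

\bibitem{RW1}
J.~Rieger and K.~Wawryk.
\newblock Towards optimal space-time discretization for reachable sets of nonlinear
control systems.
\newblock arXiv:2305.12727, 2023.

\bibitem{RW2}
J.~Rieger and K.~Wawryk.
\newblock Efficient space-time discretizations for tracking the boundaries of
reachable sets.
\newblock arXiv:2502.13381, 2025.

\bibitem{YC}
L.~Ying and E.J. Cand\`es.
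\newblock The phase flow method.
\newblock {\em J. Comput. Phys.}, 220(1):184--215, 2006.

\end{thebibliography}
\end{document}
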